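\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathbb H}

\title{\bf Inverse source problem for time fractional diffusion with non-symmetric generators: a sharp criterion on the memory kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $f$ from $u(T)$ in the equation $\partial_t^wu+Au=R(t)f$, where the memory kernel $w$ is nonincreasing, integrable, locally Lipschitz and unbounded at zero. We prove that $f$ is determined, for every generator $-A$ of a bounded semigroup and every continuous $R\ge0$, $R\not\equiv0$, if and only if $w*w$ is concave on $(0,T)$. For the Caputo derivative of order $\al$ this means $\al\le1/2$. When the criterion fails, uniqueness fails for some Brownian motion with drift and some positive polynomial $R$. When it holds and $R(T)>0$, we prove Lipschitz stability with constants common to all contraction semigroups on Hilbert spaces, and an inversion formula in every Banach space if $R$ is H\"older continuous at $T$. In that case we also find the order of the minimax risk for discrete noisy final data, for every L\'evy process on the $d$-dimensional torus and Sobolev smoothness above $d/2$.
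\end{abstract}

\section{Introduction}

This paper concerns the identification of the source in the diffusion equation with memory
\begin{equation}\label{eq}
\partial_t^wu+Au=R(t)f,\quad 0<t<T,\qquad u(0)=0 .
\end{equation}
Here $-A$ generates a bounded strongly continuous semigroup $(P_r)_{r\ge0}$ on a complex Banach space $X$. We call such an operator $A$ \emph{admissible}. The vector $f$ belongs to $X$, the function $R$ is real and continuous on $[0,T]$, and
\[
\partial_t^wu(t)=\frac{d}{dt}\int_0^tw(t-s)\big(u(s)-u(0)\big)\,ds .
\]
By a \emph{kernel} we mean a nonincreasing integrable function $w:(0,T]\to\mathbb R$ with $w(0+)=\infty$ which is Lipschitz on $[\delta,T]$ for every $\delta>0$. The kernel $t^{-\al}/\Gamma(1-\al)$, $0<\al<1$, gives the Caputo derivative. Multi-term, distributed order and tempered derivatives are also included. Such equations describe Markov processes run with an inverse subordinator as their clock; see Kochubei \cite{Ko}, Chen \cite{Ch} and Chen et al.\ \cite{CKKW}.

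We write $*$ for convolution on the half-line. A solution of \eqref{eq} is a function $u\in C([0,T];X)$ with $u(0)=0$, $(1*u)(t)\in D(A)$ and
\begin{equation}\label{mild}
w*u+A(1*u)=(1*R)f\quad\text{on }[0,T].
\end{equation}
The forward problem has exactly one solution (Lemma \ref{forward}). In the inverse source problem $w$, $A$ and $R$ are known, and $f$ is to be found from the final state
\[
K_Rf:=u(T).
\]

Two mechanisms are known to give uniqueness. The first is symmetry. Tuan and Nane \cite{TN} treat the Caputo derivative, the Neumann Laplacian on an interval, and any continuous $R\ge R_0>0$. Their key estimate, in terms of Mittag-Leffler functions, is
\begin{equation}\label{TN}
\frac{R_0[1-E_{\al,1}(-T^\al)]}{\la}\le\int_0^Ts^{\al-1}E_{\al,\al}(-\la s^\al)R(T-s)\,ds\le\frac{\|R\|_\infty}{\la}
\end{equation}
for the eigenvalues $\la\ge1$. It holds because the integrand is positive when $\la$ is real. A recent space-time fractional version of their problem is studied in \cite{ST}.

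The second mechanism is monotonicity or positivity. For first order equations, Isakov \cite{Is} and Tikhonov \cite{Ti} assume that the known factor is nondecreasing in time. Kinash and Janno \cite{KJ} treat general memory kernels under conditions of monotonicity type on that factor. Kostin and Piskarev \cite{KP} work with positive compact semigroups. Time-dependent coefficients, which we do not treat, are considered by Slodi\v cka \cite{Sl}.

Outside these settings there are criteria in terms of the zeros of a characteristic function; see Tikhonov and Eidelman \cite{TE}, Glushak \cite{Gl}, and Fedorov and Godova \cite{FG}. To apply them one still has to locate the zeros.

Tuan and Nane suggest in \cite[Remark 1.2]{TN} that their approach extends to a wide range of L\'evy operators. However, a drift or a skewed jump measure can make the spectrum complex, and then the integrand in \eqref{TN} has no sign. We therefore ask: \emph{for which kernels does positivity of $R$ alone determine the source, whatever the spatial motion?} To our knowledge this has not been answered even for the Caputo derivative. We answer it for all kernels.

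We also consider discrete random data, as in \cite{TN}. Let $Z$ be a L\'evy process in $\mathbb R^d$ with $\mathbb Ee^{ip\cdot Z_r}=e^{-r\psi(p)}$. Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure, and put $P_rf(x)=\mathbb Ef(x+Z_r)$ on $L^2(\mathbb T^d)$. For $m\ge2$ and $n=m^d$ we observe
\begin{equation}\label{data}
Y_k=u(x_k,T)+\sigma_k\epsilon_k,\qquad x_k=2\pi k/m,\quad k\in\{1,\dots,m\}^d .
\end{equation}
The $\epsilon_k$ are independent $N(0,1)$ variables and $0<V_{\min}\le\sigma_k\le V_{\max}$. With $|p|=\max_j|p_j|$, the source is assumed to lie in
\[
\mathcal F=\Big\{f=\sum_{p\in\mathbb Z^d}f_pe^{ip\cdot x}\ \text{real}:\ \sum_p(1+|p|)^{2\beta}|f_p|^2\le E^2\Big\},\qquad \beta>d/2,\quad E>0 .
\]

We can now state the main result.

\begin{theorem}\label{main}
For a kernel $w$ on $(0,T]$ the following are equivalent.
\begin{enumerate}
\item[(a)] The function $w*w$ is concave on $(0,T)$.
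\item[(b)] $K_R$ is injective for every admissible $A$ on every Banach space and every continuous $R\ge0$, $R\not\equiv0$.
\item[(c)] $K_R$ is an isomorphism of $X$ onto $D(A)$ for every admissible $A$ on every Banach space $X$ and every Lipschitz $R\ge0$ with $R(T)>0$.
\item[(d)] $K_R$ is injective for $A=-\ep\partial_x^2+v\partial_x$ on $L^2(\mathbb T)$, for all $\ep,v>0$ and every polynomial $R$ that is strictly positive on $[0,T]$.
\end{enumerate}
If (a) fails, there are $\ep,v,R$ as in (d) for which the sources $2$ and $2+\cos x$ have the same final state.
\end{theorem}

The criterion is explicit for the usual models.

\begin{corollary}\label{cor}
Let $0<\al<1$.
\begin{enumerate}
\item[(i)] For the Caputo derivative, (a)--(d) hold if and only if $\al\le1/2$. More generally, let $\omega\in\mathbb R$. Each of (b) and (c) holds for all semigroups with $\sup_re^{-\omega r}\|P_r\|<\infty$ if and only if
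\[
\al\le\frac12\qquad\text{and}\qquad\omega T^\al\le\frac{(1-2\al)\Gamma(1-\al)}{\Gamma(2-2\al)} .
\]
If $\al>1/2$, the counterexample exists with $\ep=1$ and every sufficiently large $v$.
\item[(ii)] Let $w(t)=\int t^{-s}\Gamma(1-s)^{-1}\varrho(ds)$, where $\varrho\neq0$ is a finite positive measure on $(0,1)$. Then (a)--(d) hold if and only if $\varrho((1/2,1))=0$.
\item[(iii)] Let $w(t)=e^{-\kappa t}t^{-\al}/\Gamma(1-\al)$ with $\kappa>0$. Then (a)--(d) hold if and only if $\al<1/2$ and $\kappa T\le1-2\al+\sqrt{1-2\al}$.
\end{enumerate}
\end{corollary}

When the criterion holds, the source can be recovered in a way that is uniform in the operator.

\begin{theorem}\label{stab}
Let $w*w$ be concave on $(0,T)$, and let $R\ge0$ be continuous with $R(T)>0$.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{holder}
R(t)-R(T)=O\big((T-t)^\gamma\big)\quad\text{for some }\gamma\in(0,1].
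\end{equation}
There is $\ell\in L^1(0,\infty)$, depending only on $w,T,R$, such that for every admissible $A$ the map $K_R:X\to D(A)$ is an isomorphism and
\begin{equation}\label{inv}
f=\frac{(I+A)u(T)}{R(T)}+\int_0^\infty\ell(r)P_r(I+A)u(T)\,dr .
\end{equation}
\item[(ii)] Suppose that $X$ is a Hilbert space and $\|P_r\|\le1$. Then, without \eqref{holder}, $K_R:X\to D(A)$ is an isomorphism and
\[
c\|f\|\le\|(I+A)u(T)\|\le C\|f\|,
\]
where $c,C>0$ depend only on $w,T,R$.
\item[(iii)] In the setting of (ii), take the Caputo derivative of order $\al\le1/2$. If $R\ge R_0>0$ and $\|P_r\|\le e^{-ar}$ with $a>0$, then
\[
R_0\big[1-E_{\al,1}(-aT^\al)\big]\,\|f\|\le\|Au(T)\| .
\]
Equality holds for $A=aI$ and $R\equiv R_0$.
\end{enumerate}
\end{theorem}

For $\re\la\ge0$, let $\mu_R(\la)$ be the value of $u(T)$ in the scalar problem $X=\mathbb C$, $A=\la$, $f=1$. In the Caputo case this is the integral in \eqref{TN}. For integers $1\le M\le m/2$ we use the analogue of the truncated estimator of \cite{TN},
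\[
\widetilde f_{n,M}(x)=\sum_{|p|<M}\frac{n^{-1}\sum_kY_ke^{-ip\cdot x_k}}{\mu_R(\psi(p))}\,e^{ip\cdot x},
\]
and we put
\[
\Sigma(M)=\frac1n\sum_{|p|<M}\big(1+|\psi(p)|\big)^2,\qquad
\rho_n=\min_{1\le M\le m/2}\big\{\Sigma(M)+M^{-2\beta}\big\}.
\]

\begin{theorem}\label{stat}
Let $w*w$ be concave on $(0,T)$, and let $R\ge0$ be continuous with $R(T)>0$. For every L\'evy process and every $m\ge2$, the estimator $\widetilde f_{n,M}$ is well defined. If $M$ attains $\rho_n$, then
\[
c\rho_n\le\inf_{\widetilde f}\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|_{L^2}^2\le\sup_{f\in\mathcal F}\mathbb E\|\widetilde f_{n,M}-f\|_{L^2}^2\le C\rho_n .
\]
The infimum is over all estimators based on \eqref{data}. The constants $c,C>0$ depend only on $w,T,R,d,\beta,E,V_{\min},V_{\max}$.

If $w*w$ is not concave, there are a Brownian motion with drift and a strictly positive polynomial $R$ for which the minimax risk does not tend to zero.
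\end{theorem}

\begin{remark}
If $1+|\psi(p)|$ is comparable to $(1+|p|)^s$, then $\rho_n$ has order $n^{-2\beta/(2\beta+2s+d)}$. For $d=1$ and $s=2$ this is the exponent in the upper bound of \cite{TN}. On the torus, the extension proposed there thus holds for all L\'evy processes and all positive $R$ exactly when $\al\le1/2$. For other domains, designs and noises, Theorem \ref{stab} shows under its hypotheses that estimating $f$ is equivalent, up to constants, to estimating $u(T)$ in the graph norm of $A$.
\end{remark}

\begin{remark}
No symmetry, compactness, analyticity or positivity of the semigroup is assumed, and $R$ need not be monotone. For example, Theorem \ref{stab}(iii) applies to $-\Delta+\mathbf b\cdot\nabla$ in a bounded domain with Dirichlet conditions, for every bounded divergence-free field $\mathbf b$, with $a$ the first eigenvalue of $-\Delta$. The constant is the one in \eqref{TN}, where $a=1$, and it does not depend on the flow.
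\end{remark}

\begin{remark}
The proof that (a) is sufficient uses the known link between halving the order of a time derivative and running a process at Brownian time; see Allouba and Zheng \cite{AZ}, Baeumer, Meerschaert and Nane \cite{BMN}, and Orsingher and Beghin \cite{OB}. We show that concavity of $w*w$ provides such a representation on the finite interval $[0,T]$. Chorfi et al.\ \cite{CEMY} used a related doubling of the order to exclude imaginary zeros of $E_{\al,1}$ in a backward Schr\"odinger problem.
\end{remark}

The next section contains the proofs. Lemma \ref{mult} extends \eqref{TN} to the closed right half-plane under (a), and Lemma \ref{zero} shows that this is impossible without (a).

\section{Proof of main results}

We first establish several lemmas. A hat denotes the Laplace transform, and $\HH=\{\la:\re\la\ge0\}$. For a finite complex measure $\xi$ on $[0,\infty)$ put
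\[
\Pi(\xi)f=\int_{[0,\infty)}P_rf\,\xi(dr).
\]
Integrable functions are identified with measures. We have $\Pi(\xi*\xi')=\Pi(\xi)\Pi(\xi')$ and $\|\Pi(\xi)\|\le N\|\xi\|$, where $N=\sup_r\|P_r\|$. The first lemma collects three classical results.

\begin{lemma}\label{tools}
Let $g\in L^1(0,\infty)$.
\begin{enumerate}
\item[(i)] {\rm(Nyman \cite{Ny}; see \cite[Section 4.7]{Da}.)} If $\hat g$ has no zero in $\HH$ and $g$ does not vanish almost everywhere on any interval $(0,\delta)$, then $g*L^1(0,\infty)$ is dense in $L^1(0,\infty)$.
\item[(ii)] {\rm(Paley--Wiener; see \cite[Chapter 2, Theorem 4.1]{GLS}.)} If $a\ne0$ and $a+\hat g$ has no zero in $\HH$, then $(a\delta_0+g)*(a^{-1}\delta_0+\ell)=\delta_0$ for some $\ell\in L^1(0,\infty)$.
\item[(iii)] {\rm(Sz.-Nagy; see \cite[Chapter I]{SF}.)} A strongly continuous contraction semigroup on a Hilbert space is the compression of a unitary group. Hence, by the spectral theorem, $\|\Pi(\xi)\|\le\sup_\HH|\hat\xi|$, and $\re\langle\Pi(\xi)f,f\rangle\ge0$ whenever $\re\hat\xi\ge0$ on $\HH$.
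\end{enumerate}
\end{lemma}

We call $\phi$ an \emph{exponent} if $\phi(z)\to\infty$ as $z\to\infty$ and
\[
\phi(z)=c_0+bz+\int_0^\infty(1-e^{-zs})\,\nu(ds),\qquad z>0,
\]
where $c_0\in\mathbb R$, $b\ge0$, $\nu\ge0$ and $\int\min(1,s)\,\nu(ds)<\infty$. Then $\phi-c_0$ is the Laplace exponent of a subordinator $S$. Its paths are strictly increasing, because $b>0$ or $\nu$ is infinite \cite[Section 21]{Sa}. Put
\[
\eta_r=e^{-c_0r}\,\mathbb P(S_r\in\cdot),\qquad U=\int_0^\infty\eta_r\,dr,
\]
so that $\hat\eta_r=e^{-r\phi}$.

\begin{lemma}\label{sub}
For every exponent, $\eta_r[0,T]\le Ce^{-r}$, and $U[0,t]$ is finite and grows at most exponentially. The measure $U$ has no atoms, and its support is $[0,\infty)$.
\end{lemma}

\begin{proof}
The bounds follow from $\eta_r[0,t]\le e^{zt-r\phi(z)}$, with $z$ chosen so that $\phi(z)\ge1$. A strictly increasing path spends zero time at any given point, so $U$ has no atoms. Right continuity of $S$ gives $U[0,\delta]>0$ for all $\delta>0$. Thus the support of $U$ contains arbitrarily small positive numbers. Since $U*U=\int_0^\infty r\eta_r\,dr$ has the same null sets as $U$, the support is closed under addition. It is therefore all of $[0,\infty)$.
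\end{proof}

Extend the kernel by $w(t)=w(T)$ for $t>T$. From now on $\eta_r$ and $U$ belong to the exponent
\[
\phi(z)=z\hat w(z)=w(T)+\int_0^T(1-e^{-zs})\big(-w'(s)\big)\,ds .
\]
The following representation is known under somewhat different assumptions \cite[Theorem 1.1]{CKKW}. We include a proof for our setting.

\begin{lemma}\label{forward}
For every admissible $A$ and every continuous $R:[0,T]\to\mathbb C$, problem \eqref{eq} has a unique solution. Moreover,
\begin{equation}\label{g}
K_R=\Pi(g_R),\qquad\mu_R=\hat g_R,\qquad g_R(r):=\int_{[0,T]}R(T-s)\,\eta_r(ds).
\end{equation}
\end{lemma}

\begin{proof}
Extend $R$ by $0$ to the left of $[0,T]$ and by $R(T)$ to the right. Define
\[
u(t)=\int_0^\infty(\eta_r*R)(t)\,P_rf\,dr,\qquad t\ge0 .
\]
Then $\|u(t)-u(t')\|\le N\|f\|\int|R(t-s)-R(t'-s)|\,U(ds)$. By Lemma \ref{sub} and dominated convergence, $u$ is continuous and exponentially bounded, and $u(0)=0$. For large $z$, Fubini's theorem gives $\hat u(z)=\hat R(z)(\phi(z)+A)^{-1}f$.

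Let $Q=(I+A)^{-1}$. Equation \eqref{mild}, together with the condition $(1*u)(t)\in D(A)$, is equivalent to
\begin{equation}\label{Q}
Q(w*u)+(I-Q)(1*u)=(1*R)Qf .
\end{equation}
The two sides are continuous and have the same Laplace transform. So $u$ is a solution.

For uniqueness, let $W(t)f$ be the solution just constructed for $R\equiv1$. The operators $W(t)$ commute with $Q$, and $Q(w*W)+(I-Q)(1*W)=tQ$. Let $u$ satisfy \eqref{Q} on $[0,T]$ with $f=0$. Convolving with $W$ gives $\int_0^t(t-s)Qu(s)\,ds=0$ on $[0,T]$. Hence $u=0$.
\end{proof}

Let
\[
h(r,\tau)=\frac{r}{2\sqrt\pi\,\tau^{3/2}}\,e^{-r^2/(4\tau)} .
\]
As a function of $\tau$, this is the density of the first passage time to level $r$ of a Brownian motion with variance $2\tau$. It satisfies
\begin{equation}\label{h}
\int_0^\infty e^{-z\tau}h(r,\tau)\,d\tau=e^{-r\sqrt z}\quad(z\ge0),\qquad h(r,\tau)=\tau^{-1}h(r/\sqrt\tau,1).
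\end{equation}
The next lemma turns the concavity assumption into a Brownian representation.

\begin{lemma}\label{brown}
Let $w*w$ be concave on $(0,T)$. For every real continuous $R$ there is a real function $G_R$ such that
\begin{equation}\label{rep}
g_R(r)=\int_0^\infty h(r,\tau)G_R(\tau)\,d\tau\quad\text{for almost every }r>0,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] $|G_R(\tau)|\le C\|R\|_\infty e^{-\tau}$ with $C=C(w,T)$, and $G_R(0+)=R(T)$.
\item[(ii)] If $R\ge0$ and $R\not\equiv0$, then $G_R\ge0$ and $\int_0^\infty G_R\,d\tau>0$.
\item[(iii)] Under \eqref{holder}, $G_R(\tau)-R(T)=O(\tau^\gamma)$ as $\tau\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=w*w$ on $(0,T]$. This function is concave, and positive near $0$, so $b=H(0+)$ exists in $[0,\infty)$. The formula $H(t)=2\int_0^{t/2}w(s)w(t-s)\,ds$ shows that $H$ is Lipschitz on $[T/2,T]$. Thus its right derivative $H'$ is nonincreasing and integrable, and $c_0=H'(T-)$ is finite. Continue $H$ beyond $T$ as an affine function of slope $c_0$, and put
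\[
\Phi(z)=z^2\hat H(z)=c_0+bz+\int_0^\infty(1-e^{-zs})\,\big(-dH'(s)\big).
\]
We have $\phi^2=z^2\,\widehat{w*w}$. The difference $H-w*w$ vanishes on $(0,T]$ and grows at most linearly. Therefore
\begin{equation}\label{close}
\Phi(z)-\phi(z)^2=O(z^2e^{-zT}),\qquad z\to\infty .
\end{equation}
In particular $\Phi$ is an exponent. Denote its subordinator by $\widetilde S$ and its measures by $\zeta_\tau$.

Fix $r>0$ and consider the signed measure $\xi=\eta_r-\int_0^\infty h(r,\tau)\zeta_\tau\,d\tau$. By \eqref{h}, both terms have finite Laplace transforms at some $z_0>0$, and $\hat\xi=e^{-r\phi}-e^{-r\sqrt\Phi}$ for large $z$. Let $0<t<t'<T$. By \eqref{close}, $\hat\xi(z)=O(e^{-zt'})$. Following Phragm\'en's classical inversion argument, we expand the exponential and obtain
\[
\int\Big(1-\exp\big(-e^{z(t-s)}\big)\Big)\,\xi(ds)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,e^{jzt}\,\hat\xi(jz)\longrightarrow0\qquad(z\to\infty).
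\]
For $z\ge z_0$ the integrand is at most $e^{z_0(t-s)}$. So the left side tends to $\xi[0,t)$ whenever $t$ is not an atom of $\xi$. It follows that $\xi$ vanishes on $[0,T)$. Lemma \ref{sub}, applied to both exponents, gives $\xi\{T\}=0$ for almost every $r$. This proves \eqref{rep} with
\[
G_R(\tau)=\int_{[0,T]}R(T-s)\,\zeta_\tau(ds)=e^{-c_0\tau}\,\mathbb E\big[R(T-\widetilde S_\tau);\,\widetilde S_\tau\le T\big].
\]

Properties (i) and (ii) follow from Lemma \ref{sub} for $\Phi$ and from $\widetilde S_{0+}=0$. Under \eqref{holder} we have $|R(T-s)1_{\{s\le T\}}-R(T)|\le C(1-e^{-s})^\gamma$ for all $s\ge0$. By Jensen's inequality,
\[
\mathbb E\big(1-e^{-\widetilde S_\tau}\big)^\gamma\le\big(1-e^{-\tau(\Phi(1)-c_0)}\big)^\gamma\le C\tau^\gamma .
\]
Since $e^{-c_0\tau}=1+O(\tau)$, this gives (iii).
\end{proof}

We can now bound the multiplier on the whole half-plane.

\begin{lemma}\label{mult}
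Let $w*w$ be concave on $(0,T)$, let $R$ be real and continuous, and let $\la\in\HH$.
\begin{enumerate}
\item[(i)] $|\mu_R(\la)|\le C\|R\|_\infty/(1+|\la|)$, with $C=C(w,T)$.
\item[(ii)] If $R\ge0$ and $R\not\equiv0$, then $\mu_R(0)>0$, and $\re\big(\la\mu_R(\la)\big)>0$ for $\la\ne0$. In particular $\mu_R$ has no zero in $\HH$.
\item[(iii)] If $R\ge0$ and $R(T)>0$, then $|\mu_R(\la)|\ge c/(1+|\la|)$, with $c=c(w,T,R)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the entire function $q(\la)=\la\int_0^\infty e^{-\la r}h(r,1)\,dr$. Since $h(0,1)=0$, the trivial bound and two integrations by parts give
\begin{equation}\label{q}
|q(\la)|\le C\min\big(|\la|,|\la|^{-1}\big),\qquad\la\in\HH .
\end{equation}
Differentiating $\int_0^\infty e^{-r^2/4}\cos(yr)\,dr=\sqrt\pi e^{-y^2}$ with respect to $y$, we find
\[
\re q(iy)=y\int_0^\infty\sin(yr)h(r,1)\,dr=y^2e^{-y^2},\qquad y\in\mathbb R .
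\]
By \eqref{q} and the minimum principle, $\re q>0$ on $\HH\setminus\{0\}$. From \eqref{rep}, the scaling in \eqref{h} and Fubini's theorem,
\begin{equation}\label{key}
\la\mu_R(\la)=\int_0^\infty q(\la\sqrt\tau)\,G_R(\tau)\,\frac{d\tau}{\tau}.
\end{equation}

By \eqref{q} and \eqref{key}, $|\la\mu_R(\la)|\le C\|G_R\|_\infty$. Also $|\mu_R(\la)|\le U[0,T]\,\|R\|_\infty$. This proves (i). Part (ii) follows from \eqref{rep}, \eqref{key} and Lemma \ref{brown}(ii).

For (iii), choose $\tau_0>0$ such that $G_R\ge R(T)/2$ on $(0,\tau_0]$. Let $|\la|\ge2/\sqrt{\tau_0}$. Take real parts in \eqref{key} and keep only the range $1\le|\la|\sqrt\tau\le2$. This gives
\[
\re\big(\la\mu_R(\la)\big)\ge R(T)\,\log2\,\min\{\re q(z):z\in\HH,\ 1\le|z|\le2\}>0 .
\]
On the compact set $\{\la\in\HH:|\la|\le2/\sqrt{\tau_0}\}$ the function $\mu_R$ is continuous and has no zero.
\end{proof}

\begin{lemma}\label{reg}
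Let $w*w$ be concave on $(0,T)$, and let $R$ be real, continuous and satisfy \eqref{holder}. Then $g_R\in W^{1,1}(0,\infty)$, with trace $R(T)$ at $0$. For every admissible $A$ we have $K_RX\subset D(A)$ and
\begin{equation}\label{AK}
AK_R=\Pi\big(R(T)\delta_0+g_R'\big).
\end{equation}
The measure in \eqref{AK} has Laplace transform $\la\mu_R(\la)$.
\end{lemma}

\begin{proof}
By \eqref{h} and \eqref{rep},
\[
g_R(r)=R(T)e^{-r}+\int_0^\infty h(r,\tau)\big(G_R(\tau)-R(T)e^{-\tau}\big)\,d\tau .
\]
The function $h(\cdot,\tau)$ vanishes at $0$. By scaling, its $W^{1,1}$ norm is at most $C(\tau^{-1/2}+\tau^{-1})$. By Lemma \ref{brown}(i) and (iii), the integral converges absolutely in $W^{1,1}(0,\infty)$. This proves the first claim. For $f\in D(A)$ we have $AP_rf=-\frac d{dr}P_rf$, and \eqref{AK} follows on integrating by parts. It extends to all $f\in X$ because $A$ is closed and densely defined. The last claim is the scalar case.
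\end{proof}

The last lemma gives the converse. It detects the second derivative of $w*w$ in the third term of an expansion of $\mu_R$ along the imaginary axis.

\begin{lemma}\label{zero}
Suppose that $w*w$ is not concave on $(0,T)$. For every sufficiently large $v>0$ there is a polynomial $R$, strictly positive on $[0,T]$, with $\mu_R(iv)=0$.
\end{lemma}

\begin{proof}
Formula \eqref{g} defines $\mu_R$ for every bounded Borel function $R$. It is linear in $R$, and
\begin{equation}\label{L1}
|\mu_R(iv)|\le\int_{[0,T]}|R(T-s)|\,U(ds).
\end{equation}
We shall find three nonnegative functions $R$ whose values $\mu_R(iv)$ surround the origin.

Let $\mathcal C$ be the space of smooth real functions on $[0,T]$ that vanish near $0$. The operator $L\chi=w*\chi'$ maps $\mathcal C$ into itself, and $L^2\chi=(w*w)*\chi''$. A function $\chi\in\mathcal C$ solves the scalar problem with $A=\la$, $f=1$ and $R=L\chi+\la\chi$. Hence Lemma \ref{forward} gives
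\[
\chi(T)=\mu_{L\chi}(\la)+\la\mu_\chi(\la).
\]
Use this identity four times, and bound $\mu_{L^4\chi}$ by \eqref{L1}. We obtain
\begin{equation}\label{exp}
\mu_\chi(iv)=-\frac{i\chi(T)}{v}+\frac{L\chi(T)}{v^2}+\frac{iL^2\chi(T)}{v^3}+O(v^{-4}),\qquad v\to\infty .
\end{equation}

The function $w*w$ is continuous on $(0,T)$ and not concave. So there is $\chi_1\in C_c^\infty(0,T)$, $\chi_1\ge0$, with
\[
L^2\chi_1(T)=\int_0^T(w*w)(T-s)\chi_1''(s)\,ds>0 .
\]
Every nonnegative $\chi\in C_c^\infty(0,T)$ satisfies $L\chi(T)=\int_0^Tw'(T-s)\chi(s)\,ds\le0$. The inequality is strict for some $\chi$, since $w$ is not constant. Adding a small multiple of that $\chi$ to $\chi_1$, we may assume that $L\chi_1(T)<0<L^2\chi_1(T)$. Choose also $\chi_2\in\mathcal C$ with $\chi_2\ge0$ and $\chi_2(T)=1$. Put $z_j=\mu_{\chi_j}(iv)$. By \eqref{exp}, for all large $v$ these numbers are nonzero and
\[
\arg z_1\in(3\pi/4,\pi),\qquad\arg z_2\in(5\pi/4,7\pi/4).
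\]

Fix such a $v$. Let $\chi_0$ be the indicator of $[T-\delta,T]$, and put $z_0=\mu_{\chi_0}(iv)=\int_0^\infty e^{-ivr}\eta_r[0,\delta]\,dr$. Then
\[
\big|z_0-U[0,\delta]\big|\le v\int_0^\infty r\,\eta_r[0,\delta]\,dr=v\,(U*U)[0,\delta]\le v\,U[0,\delta]^2 .
\]
By Lemma \ref{sub}, $U[0,\delta]$ is positive and tends to $0$ with $\delta$. For small $\delta$ we therefore have $z_0\neq0$ and $|\arg z_0|<\pi-\arg z_1<\pi/4$.

The three successive angles between $z_0,z_1,z_2$ are now all smaller than $\pi$. So $0$ lies in the interior of the triangle with these vertices. Each $\chi_j$ can be approximated, in the seminorm on the right of \eqref{L1}, by polynomials that are strictly positive on $[0,T]$. For close enough approximations the triangle still contains $0$. A convex combination of the three polynomials is the required $R$.
\end{proof}

We now prove the theorems, beginning with stability.

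\begin{proof}[Proof of Theorem \ref{stab}]
(i) By Lemma \ref{reg}, $(I+A)K_R=\Pi(\xi_R)$, where
\[
\xi_R=R(T)\delta_0+g_R+g_R',\qquad\hat\xi_R(\la)=(1+\la)\mu_R(\la).
\]
By Lemma \ref{mult}, $\hat\xi_R$ has no zero in $\HH$. Lemma \ref{tools}(ii) gives a convolution inverse $R(T)^{-1}\delta_0+\ell$ of $\xi_R$, which does not depend on $A$. Its image under $\Pi$ is a two-sided inverse of $(I+A)K_R$. This is \eqref{inv}. Since $I+A:D(A)\to X$ is an isomorphism, so is $K_R:X\to D(A)$.

(ii) Take strictly positive polynomials $R_j$ converging uniformly to $R$, and put $B_j=(I+A)K_{R_j}=\Pi(\xi_{R_j})$. By Lemmas \ref{tools}(iii) and \ref{mult}(i),
\[
\|B_j\|\le C\|R_j\|_\infty,\qquad\|B_j-B_k\|\le C\|R_j-R_k\|_\infty .
\]
So $B_j$ converges in norm to an operator $B$ with $\|B\|\le C\|R\|_\infty$. Since $K_{R_j}\to K_R$ and $A$ is closed, $K_RX\subset D(A)$ and $B=(I+A)K_R$. So far we have not used $R(T)>0$.

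By Lemma \ref{mult}(i) and (iii), there is $c=c(w,T,R)>0$ such that $|\hat\xi_{R_j}|\ge c$ on $\HH$ for all large $j$. Part (i) and Lemma \ref{tools}(iii) then give $\|B_j^{-1}\|\le1/c$. Hence $B$ is invertible and $\|B^{-1}\|\le1/c$.

(iii) By \eqref{AK} and Lemmas \ref{mult}(ii) and \ref{tools}(iii), we have $\re\langle AK_Rf,f\rangle\ge0$ when $R$ is a positive polynomial. The approximation in (ii) extends this to all continuous $R\ge0$. Apply it to $R-R_0$. Since $w(T)>0$, the function $g_1(r)=\eta_r[0,T]$, which corresponds to $R\equiv1$, is nonincreasing. Thus \eqref{AK} gives
\[
\re\langle AK_Rf,f\rangle\ge R_0\re\langle AK_1f,f\rangle\ge R_0\Big(1+\int_0^\infty g_1'(r)e^{-ar}\,dr\Big)\|f\|^2=R_0\,a\mu_1(a)\|f\|^2 .
\]
The scalar equation $\partial_t^\al u+au=1$, $u(0)=0$, has the solution $a^{-1}[1-E_{\al,1}(-at^\al)]$. So $a\mu_1(a)=1-E_{\al,1}(-aT^\al)$. This gives the case of equality, and the Cauchy--Schwarz inequality gives the estimate.
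\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a). Statement (c) follows from Theorem \ref{stab}(i). To prove (b), let $R\ge0$, $R\not\equiv0$. By Lemmas \ref{brown} and \ref{mult}, $g_R>0$ almost everywhere and $\hat g_R$ has no zero in $\HH$. If $K_Rf=0$, then $\Pi(g*g_R)f=\Pi(g)K_Rf=0$ for every $g\in L^1(0,\infty)$. By Lemma \ref{tools}(i), $\Pi(g)f=0$ for every such $g$. Taking $g(r)=e^{-r}$ gives $(I+A)^{-1}f=0$, so $f=0$.

Each of (b) and (c) implies (d), since the operators in (d) are admissible.

Suppose that (a) fails. A pointwise limit of concave functions is concave. Hence $(w+\ep)*(w+\ep)$ is not concave for all small $\ep>0$. Apply Lemma \ref{zero} to the kernel $w+\ep$. By \eqref{mild}, the scalar problem with kernel $w+\ep$ and $A=iv$ is the same as the one with kernel $w$ and $A=\ep+iv$. For every large $v$ we thus obtain a strictly positive polynomial $R$ with
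\begin{equation}\label{root}
\mu_R(\ep+iv)=0 .
\end{equation}
By conjugation, also $\mu_R(\ep-iv)=0$. The operator $A=-\ep\partial_x^2+v\partial_x$ has eigenfunctions $e^{\pm ix}$ with eigenvalues $\ep\pm iv$. Therefore $K_R\cos x=0$. So (d) fails, and the last assertion follows.
\end{proof}

\begin{remark}
The failure is not specific to the circle. Let $j$ be the first positive zero of the Bessel function $J_1$. In the unit disc with Dirichlet conditions and polar coordinates $(s,\theta)$, the operator $-\ep j^{-2}\Delta+v\partial_\theta$ has the eigenfunctions $J_1(js)e^{\pm i\theta}$ with eigenvalues $\ep\pm iv$. By \eqref{root}, the source $J_1(js)\cos\theta$ has zero final state.

The failure can also persist under perturbations of $R$. The function $\mu_R$ in \eqref{root} is holomorphic in $\re\la>0$ and positive on the positive axis. By Rouch\'e's theorem, $\mu_{\widetilde R}$ has a zero in a fixed small disc about $\ep+iv$ for all $\widetilde R$ near $R$ in $C[0,T]$. If $d\ge2$ and $v'$ is large, that disc lies in $\{p\cdot p+iv'p_1:p\in\mathbb R^d\}$. These numbers are eigenvalues of $-\Delta+v'\partial_{x_1}$ on the bounded uniformly continuous functions on $\mathbb R^d$. For this operator, uniqueness fails for a nonempty open set of positive factors.
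\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Replacing $(w,A)$ by $(w-\omega,A+\omega)$ does not change \eqref{mild}. So the criterion is the concavity of
\[
(w-\omega)*(w-\omega)=\frac{t^{1-2\al}}{\Gamma(2-2\al)}-\frac{2\omega t^{1-\al}}{\Gamma(2-\al)}+\omega^2t .
\]
Its second derivative is
\[
2\al t^{-1-2\al}\Big(\frac{\omega t^\al}{\Gamma(1-\al)}-\frac{1-2\al}{\Gamma(2-2\al)}\Big).
\]
This is nonpositive on $(0,T)$ exactly under the stated conditions. If $\al>1/2$, it is positive near $0$ also for $\omega=-1$. Hence \eqref{root} can be obtained with $\ep=1$.

(ii) Here $(w*w)(t)=\iint t^{1-s-s'}\Gamma(2-s-s')^{-1}\varrho(ds)\varrho(ds')$. If $\varrho((1/2,1))=0$, this is a mixture of concave functions. Otherwise it tends to $+\infty$ as $t\to0$, so it is not concave.

(iii) Here $w*w=e^{-\kappa t}t^{s}/\Gamma(1+s)$ with $s=1-2\al$. Its second derivative has the sign of $(\kappa t-s)^2-s$. If $s\le0$, this is positive. If $0<s<1$, it is nonpositive at $t>0$ exactly when $\kappa t\le s+\sqrt s$.
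\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
We have $\psi(p)\in\HH$ and $K_Re^{ip\cdot x}=b_pe^{ip\cdot x}$, where $b_p=\mu_R(\psi(p))$. Lemma \ref{mult} gives
\begin{equation}\label{bp}
\frac{c}{1+|\psi(p)|}\le|b_p|\le\frac{C}{1+|\psi(p)|}
\end{equation}
with constants independent of $\psi$. In particular the estimator is well defined.

\emph{Upper bound.} Since $\beta>d/2$, the Fourier series of $u(\cdot,T)$ converges absolutely. Discrete orthogonality gives
\[
\frac1n\sum_kY_ke^{-ip\cdot x_k}=b_pf_p+\sum_{l\in\mathbb Z^d\setminus\{0\}}b_{p+ml}f_{p+ml}+\frac1n\sum_k\sigma_k\epsilon_ke^{-ip\cdot x_k}.
\]
The last term is centered, with variance at most $V_{\max}^2/n$. If $|p|<m/2$, then $|p+ml|\ge m|l|/2$. By the Cauchy--Schwarz inequality, the squared modulus of the middle term is at most
\[
CE^2\sum_{l\ne0}(m|l|/2)^{-2\beta}\le Cm^{-2\beta}\le C/n .
\]
Parseval's identity and \eqref{bp} now yield
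\[
\mathbb E\|\widetilde f_{n,M}-f\|_{L^2}^2\le\frac Cn\sum_{|p|<M}|b_p|^{-2}+\sum_{|p|\ge M}|f_p|^2\le C\,\Sigma(M)+E^2M^{-2\beta}.
\]

\emph{Lower bound.} We use Assouad's method \cite[Chapter 2]{Ts}. Fix any integer $1\le M\le m/2$. Let $J$ contain one element of each set $\{p,-p\}$ with $|p|<M$. The functions $\varphi_0=1$ and $\varphi_p=\sqrt2\cos(p\cdot x)$, $p\in J\setminus\{0\}$, are orthonormal. For $\theta\in\{0,1\}^J$ put
\[
f^\theta=\sum_{p\in J}\theta_pa_p\varphi_p,\qquad a_p=\frac{\delta\,(1+|\psi(p)|)}{\sqrt n},\qquad\delta^2=\min\Big\{1,\frac{E^2M^{-2\beta}}{\Sigma(M)}\Big\}.
\]
Then $f^\theta\in\mathcal F$. By \eqref{bp}, changing one coordinate of $\theta$ changes $u(\cdot,T)$ by at most $C/\sqrt n$ in the supremum norm. The Kullback--Leibler divergence between the two laws of the data is therefore at most $C_1=C^2/(2V_{\min}^2)$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts}, the two error probabilities of any test between these laws add up to at least $e^{-C_1}/2$.

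Given an estimator $\widetilde f$, let $\widetilde\theta_p\in\{0,1\}$ minimize $|\langle\widetilde f,\varphi_p\rangle-\widetilde\theta_pa_p|$. Bessel's inequality gives $\|\widetilde f-f^\theta\|_{L^2}^2\ge\frac14\sum_{p\in J}a_p^2\,1_{\{\widetilde\theta_p\ne\theta_p\}}$. Averaging over $\theta$ and using $|\psi(-p)|=|\psi(p)|$, we get
\begin{equation}\label{low}
\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|_{L^2}^2\ge\frac{e^{-C_1}}{16}\sum_{p\in J}a_p^2\ge c\min\{\Sigma(M),M^{-2\beta}\}.
\end{equation}

It remains to choose $M$. Put $M_0=\lfloor m/2\rfloor$. Suppose first that $\Sigma(M)\ge M^{-2\beta}$ for some $M\le M_0$, and take the least such $M$. Since $\Sigma(1)=1/n<1$, we have $M\ge2$. Then $\rho_n\le2(M-1)^{-2\beta}\le2^{1+2\beta}M^{-2\beta}$, and \eqref{low} gives the claim. If there is no such $M$, then $\rho_n\le2$ and
\[
M_0^{-2\beta}>\Sigma(M_0)\ge(2M_0-1)^d/m^d\ge3^{-d}.
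\]
The claim then follows from \eqref{low} with $M=M_0$.

Finally, suppose that $w*w$ is not concave. Take $\ep,v,R$ as in \eqref{root}, and let $\psi(p)=\ep\,p\cdot p+ivp_1$. The sources $0$ and $2^{-\beta}E\cos x_1$ belong to $\mathcal F$ and give data with the same law for every $n$. The minimax risk is at least one quarter of their squared distance.
\end{proof}

\end{document}
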